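\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{\bf Testing for Serial Independence via AutoHSIC over Almost All Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the null distribution of the auto Hilbert--Schmidt independence criterion (AutoHSIC) when many lags are used. For i.i.d.\ data and a fixed number $M$ of lags, Li, Xu and Zhou (2026) showed under a fourth moment condition that the sample AutoHSIC values behave like independent weighted chi-squared variables. We determine the null distribution for every $M$ with $T-M\to\infty$, where $T$ is the sample size, assuming only that the centred kernels are square integrable. Uniformly over half-spaces, it is approximated by an explicit linear transformation of the independent limit. Under fourth moments we give a finite-sample error bound that involves neither the dimension of the data nor the spectra of the kernels. The transformation cannot be ignored. For a fixed distribution and a common kernel, the usual wild bootstrap portmanteau test has the correct asymptotic level if and only if $\min(M,T-M)=o(T)$. We propose a corrected bootstrap and prove that it is valid over the whole range.
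\end{abstract}

\section{Introduction}

A portmanteau test can only detect dependence at the lags it includes. Since the relevant lags are rarely known, one would like to include many of them, and the test must then be calibrated in a regime that fixed-lag theory does not describe. For sample autocorrelations this issue is well studied. Covariances between squared autocorrelations at different lags inflate the variance of the portmanteau statistic when the number of lags is comparable with the sample size \citep{LB,KW}, and \citet{XW} obtained limit theorems with a growing number of lags.

Less is known for measures of nonlinear dependence. \citet{Zhou} and \citet{Davis} developed fixed-lag theory for the auto distance covariance. For Euclidean data, \citet{Hong} and \citet{FP17,FP18} proved asymptotic normality of lag-window statistics with bandwidth of order $T^\lambda$, $0<\lambda<1$. \citet{JGS} treated observations in metric spaces. They proved joint convergence at finitely many lags, and combined all lags in a spectral statistic whose decaying weights make the distant lags negligible.

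Building on the Hilbert--Schmidt independence criterion of \citet{Gretton}, \citet{LXZ} introduced AutoHSIC and its sample version $V_{T,m}$ at lag $m$. Their main result, Theorem~3.1, states that for i.i.d.\ data and fixed $M$,
\begin{equation}\label{old}
T(V_{T,1},\ldots,V_{T,M})^\top\xrightarrow{\rm d}(\xi_1,\ldots,\xi_M)^\top,
\end{equation}
where the $\xi_m$ are independent weighted sums of centred chi-squared variables. The marginal distribution is fixed, and the kernels must satisfy $\E k^4(X,X)+\E l^4(X,X)<\infty$. Their wild bootstrap reproduces this limit by using independent weights at each lag. In related work, \citet{Diz} obtained HSIC limits under near epoch dependence and lower moments, which apply to one fixed lag.

Quantitative approximations are available for degenerate U-statistics of an i.i.d.\ sample. \citet{Huang} gave dimension-free bounds, \citet{Liu} found the sharp rates for a fixed kernel, and \citet{CH} treated maxima of many such statistics. These results do not cover AutoHSIC at many lags, where each observation enters up to $2M$ different lagged pairs.

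This paper makes four contributions. First, we extend \eqref{old} to every $M$ with $T-M\to\infty$. The independent vector $\xi$ must be replaced by $\Sigma^{1/2}\xi$, where $\Sigma=I_M+\rho\Gamma$, the matrix $\Gamma$ is known, and $\rho\in[0,1]$ is a single parameter. We also show exactly when $\Sigma$ can be dropped. Second, we need only second moments of the centred kernels. Third, under fourth moments we prove an error bound of order $(T-M)^{-1/2}$ for smooth test functions, with an absolute constant, so that the distribution, the dimension and the kernels may change with $T$. Fourth, we compute the limiting size of the wild bootstrap test of \citet{LXZ}, which can be more than twice the nominal $5\%$, and give a correction. The results also yield a maximum-type test and settle a question left open by \citet[Remark~3.2]{JGS}.

The main step of the proof is an interpolation between the statistic and its own wild bootstrap version, along which the lag weights are moved so as to keep the covariance constant. It draws on the combination of Gaussian interpolation and leave-one-out expansions in \citet{Rollin} and \citet{CCK}, and on variance estimates of the type used by \citet{deJong}.

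Section~\ref{s2} recalls AutoHSIC. Section~\ref{s3} gives the null distribution and its consequences, Section~\ref{s4} treats the bootstrap, and Section~\ref{s5} closes with open questions. All proofs of theorems are in the supplementary material.

\section{HSIC and AutoHSIC}\label{s2}

Throughout, $X,X'$ are independent with the marginal law $P$ of the series. We write $\|Y\|_q=(\E|Y|^q)^{1/q}$, and $\|f\|_q=\|f(X,X')\|_q$ for a kernel $f$. The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$. The Frobenius and operator norms of a matrix are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. Probability and expectation given the data are denoted by $\Pr^*$ and $\E^*$, and $x_+=\max(x,0)$.

\subsection{Centred Kernels}

Let $k$ and $l$ be measurable, symmetric, positive-definite kernels that are integrable with respect to $P\otimes P$. Put
\[
d_k(x,x')=k(x,x')-\E k(x,X')-\E k(X,x')+\E k(X,X'),
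\]
and define $d_l$ in the same way. The AutoHSIC of a stationary series at lag $m$ is
\[
V_m=\E\{d_k(X_t,X_t')\,d_l(X_{t-m},X_{t-m}')\},
\]
where $\{X_t'\}$ is an independent copy of $\{X_t\}$. The following condition is in force throughout.

\begin{assumption}\label{a1}
$0<\|d_k\|_2<\infty$ and $0<\|d_l\|_2<\infty$.
\end{assumption}

Because $k(x,x')^2\le k(x,x)k(x',x')$, we have $\|d_k\|_q<\infty$ whenever $\E k^{q/2}(X,X)<\infty$. The finiteness in Assumption~\ref{a1} therefore follows from a first moment of $k(X,X)$ and $l(X,X)$, where \citet{LXZ} require a fourth. For the Brownian distance kernel $\|x\|+\|x'\|-\|x-x'\|$, it suffices that $\E\|X\|<\infty$. This covers the $t_2$ distribution used in their simulations.

\subsection{The Sample Statistic}

Let $1\le m\le M\le T-4$ and $n_m=T-m$. Put $k_{ij}=k(X_i,X_j)$ for $i\ne j$, and $k_{ii}=0$. The $\mathcal U$-centred kernel values \citep{SR} are
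\[
a_{ij,m}=k_{ij}-\frac{\sum_tk_{it}+\sum_tk_{tj}}{n_m-2}+\frac{\sum_{t,t'}k_{tt'}}{(n_m-1)(n_m-2)},\qquad i\ne j,
\]
with all indices in $\{m+1,\ldots,T\}$. Let $b_{ij,m}$ be obtained in the same way from $l(X_{i-m},X_{j-m})$. The single-lag and portmanteau statistics are
\[
V_{T,m}=\frac{1}{n_m(n_m-3)}\sum_{i\ne j}a_{ij,m}b_{ij,m},\qquad P_{T,M}=\sum_{m=1}^MV_{T,m}.
\]
With the convention $k_{ii}=0$, $V_{T,m}$ is the fourth-order U-statistic analysed by \citet{LXZ}. To put all lags on the same scale, we set
\[
W_m=\{n_m(n_m-1)\}^{1/2}V_{T,m},\qquad W=(W_1,\ldots,W_M)^\top .
\]

\section{Test Statistics and Asymptotic Theory}\label{s3}

The null hypothesis $H_0$ is that $X_1,\ldots,X_T$ are i.i.d. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the kernel $d_k(x,x')d_l(y,y')$ on $L^2(P\otimes P)$. As in \eqref{old}, let
\[
\xi_m=\sum_{\ell\ge1}\lambda_\ell(G_{\ell,m}^2-1),\qquad \xi=(\xi_1,\ldots,\xi_M)^\top,\qquad \sigma^2=\operatorname{Var}(\xi_1)=2\|d_k\|_2^2\|d_l\|_2^2,
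\]
where the $G_{\ell,m}$ are independent standard normal variables. Thus Assumption~\ref{a1} says exactly that $0<\sigma^2<\infty$.

Normalise the kernels as $A=d_k/\|d_k\|_2$ and $B=d_l/\|d_l\|_2$, and define
\[
\mu_q=\|A\|_q\|B\|_q,\qquad K(x,y)=\E\{A(x,X)B(X,y)\},\qquad \rho=\|K\|_2^2\in[0,1].
\]
If $k=l$, then $\rho$ is the sum of the fourth powers of the eigenvalues of $A$, so $\rho>0$. For binary data, $\rho=1$. The dependence between lags is described by
\[
\Sigma=I_M+\rho\Gamma,\qquad \Gamma_{ms}=\binom{T-m}{2}^{-1/2}\binom{T-s}{2}^{-1/2}(T-m-s)_+ .
\]
This matrix arises because the four observations at times $t$, $t+m$, $t+s$ and $t+m+s$ form two pairs at lag $m$ and also two pairs at lag $s$.

\begin{lemma}\label{gamma}
We have $0\le\Gamma_{ms}\le8/T$, and the eigenvalues of $\Gamma$ lie in $[-1/3,1]$. Hence the eigenvalues of $\Sigma$ lie in $[2/3,2]$.
\end{lemma}

In asymptotic statements $T\to\infty$, and $M$, $P$, $k$, $l$ and the sample space may depend on $T$ unless they are said to be fixed.

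\begin{assumption}\label{a2}
At least one of the following holds.

\noindent$(a)$ $T-M\to\infty$, and $A^2(X,X')$ and $B^2(X,X')$ are uniformly integrable over $T$.

\noindent$(b)$ $\mu_4^4=o(T-M)$.
\end{assumption}

When $P$, $k$ and $l$ are fixed, Assumption~\ref{a2} reduces to $T-M\to\infty$. Our main result is the following.

\begin{theorem}\label{main}
Under $H_0$, let
\[
\delta_{T,M}=\sup_{c\in\R^M,\;x\in\R}\big|\Pr(c^\top W\le x)-\Pr(c^\top\Sigma^{1/2}\xi\le x)\big| .
\]
$(a)$ If Assumption~\ref{a2} holds, then $\delta_{T,M}\to0$.

\noindent$(b)$ For an absolute constant $C$ and all $1\le M\le T-4$, $\ \delta_{T,M}\le C\{\mu_4^4/(T-M)\}^{1/14}$.
\end{theorem}

For fixed $M$ we have $\Sigma\to I_M$, so the Cram\'er--Wold device recovers \eqref{old} under Assumption~\ref{a1} alone. The range of lags cannot be enlarged in general. If $P$ has an atom of mass $\eta$, then $\Pr(W_M=0)\ge\eta^{T-M}$, whereas the approximating law is continuous.

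Theorem~\ref{main} is deduced from a bound for several linear combinations at once. Let $\mathcal T_J$ be the class of $h\in C^3(\R^J)$ with $\sup_x\sum_{j_1,\ldots,j_r}|\partial_{j_1\cdots j_r}h(x)|\le1$ for $r=1,2,3$.

\begin{theorem}\label{smooth}
Under $H_0$, let $p\ge4$ and $1\le M\le T-4$, and let $\Pi$ be a $J\times M$ matrix whose rows have Euclidean norm at most one. Then, with $C_p$ depending only on $p$,
\[
\sup_{h\in\mathcal T_J}\big|\E h(\Pi W/\sigma)-\E h(\Pi\Sigma^{1/2}\xi/\sigma)\big|\le C_p\,\frac{J^{4/p}\mu_p^2\,\mu_{p/2}}{\sqrt{T-M}} .
\]
\end{theorem}

\begin{remark}[High-dimensional data]
The data enter these bounds only through $\mu_p$ and $\mu_{p/2}$. For example, let $X\sim\mathcal N(0,\Omega)$ in $\R^d$, and let $k=l$ be the Gaussian kernel with bandwidth $\tau$, where $\tau^2\ge\tr\Omega$. Rescale so that $\tau=1$. Then $\nabla_x\nabla_{x'}^\top k=k\{I_d-(x-x')(x-x')^\top\}$. The inequality $\|f(X)-\E f(X)\|_q\le(\pi/2)\|X'^\top\nabla f(X)\|_q$ of \citet{Pisier}, applied in each argument, gives $\|d_k\|_q\le C_q\|\Omega\|_{\rm F}$. Projecting onto bilinear functions gives
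\[
\|d_k\|_2\ge\det(I_d+2\Omega)^{-1/2}\|\Omega(I_d+2\Omega)^{-1}\|_{\rm F}\ge\|\Omega\|_{\rm F}/(3e).
\]
So $\mu_q$ is bounded, and both theorems hold with no restriction on $d$ or on $\Omega\ne0$.
\end{remark}

We next determine when $\Sigma$ matters. Put $r(0)=r(1)=0$ and
\[
r(y)=\frac{2(1-y)}{y}\int_0^y\!\!\int_0^y\frac{(1-u-v)_+}{(1-u)^2(1-v)^2}\,{\rm d}u\,{\rm d}v>0,\qquad 0<y<1 .
\]
For $y\le1/2$, integration gives $r(y)=-4\log(1-y)-2y/(1-y)$.

\begin{corollary}\label{csum}
Suppose that $H_0$ and Assumption~\ref{a2} hold.

\noindent$(a)$ $\sup_{c,x}|\Pr(c^\top W\le x)-\Pr(c^\top\xi\le x)|\to0$ if and only if $\rho M/T\to0$.

\noindent$(b)$ If $M\to\infty$ and $M/T\to y\in[0,1]$, then
\[
\Big\{\frac{T(T-M)}{M}\Big\}^{1/2}\frac{P_{T,M}}{\sigma\{1+\rho\,r(y)\}^{1/2}}\xrightarrow{\rm d}\mathcal N(0,1).
\]
\end{corollary}

Each correlation between lags is $O(1/T)$, but these correlations accumulate in a sum. They do not affect the joint distribution function, and hence do not affect the maximum.

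\begin{corollary}\label{cmax}
Under $H_0$, let $P,k,l$ be fixed with $\mu_p<\infty$ for some $p\ge4$, and suppose that $M^{8/p}\log^4(2M)=o(T-M)$. Then
\[
\sup_{x\in\R^M}\Big|\Pr(W_1\le x_1,\ldots,W_M\le x_M)-\prod_{m=1}^M\Pr(\xi_m\le x_m)\Big|\to0 .
\]
\end{corollary}

The moment condition of \citet{LXZ} gives $p=8$, which allows $M\log^4(2M)=o(T)$. Bounded kernels allow all $M\le T-T^\eta$, for any $\eta>0$.

\begin{corollary}\label{cks}
Under $H_0$, let $P,k,l$ be fixed with $\mu_4<\infty$. Then the process $\sum_{m=1}^{T-4}n_mV_{T,m}\sin(mu)/(m\pi)$ converges weakly in $C[0,\pi]$ to a continuous version of $\sum_{m\ge1}\xi_m\sin(mu)/(m\pi)$.
\end{corollary}

For distance-induced kernels, \citet{JGS} proved this convergence in $L^2[0,\pi]$ and left open the null limit of the Kolmogorov--Smirnov statistic, the supremum of the absolute value of the process. That limit now follows by continuous mapping.

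\section{Wild Bootstrap}\label{s4}

The bootstrap of \citet{JGS} and \citet{LXZ} applies the multiplier scheme of \citet{DM} independently at each lag. It therefore imitates $\xi$, and the factor $\Sigma^{1/2}$ has to be restored. Only $\rho$ needs to be estimated. Let $\mathbf a$ and $\mathbf b$ be the $T\times T$ matrices with zero diagonal and entries $a_{ij,0}$ and $b_{ij,0}$, that is, the $\mathcal U$-centred kernel matrices of the full sample. With $0/0=0$, put
\[
\widehat\rho=\frac{\|\mathbf a\mathbf b\|_{\rm F}^2}{\|\mathbf a\|_{\rm F}^2\|\mathbf b\|_{\rm F}^2}\in[0,1],\qquad\widehat\Sigma=I_M+\widehat\rho\,\Gamma .
\]
By Lemma~\ref{gamma}, $\widehat\Sigma$ is always positive definite. Algorithm~\ref{alg} gives the resulting test.

\begin{algorithm}[ht]
\caption{Corrected wild bootstrap}\label{alg}
\small
\textbf{Step 1}: Compute $P_{T,M}$ and $\widehat\Sigma$.

\textbf{Step 2}: Draw i.i.d.\ weights $w_{t,m}$ with mean zero and variance one, independently of the data. For $m=1,\ldots,M$, compute
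\[
W_m^*=\frac{\{n_m(n_m-1)\}^{1/2}}{n_m(n_m-3)}\sum_{i\ne j}w_{i,m}w_{j,m}a_{ij,m}b_{ij,m}.
\]
\textbf{Step 3}: Set $W^\dagger=\widehat\Sigma^{1/2}W^*$ and $P_{T,M}^\dagger=\sum_{m=1}^M\{n_m(n_m-1)\}^{-1/2}W_m^\dagger$.

\textbf{Step 4}: Repeat Steps 2 and 3 to obtain the conditional $1-\alpha$ quantile of $P_{T,M}^\dagger$. Reject $H_0$ if $P_{T,M}$ exceeds it.
\end{algorithm}

Taking $W^\dagger=W^*$ in Step 3 gives the test of \citet{LXZ}, which we call uncorrected. In the results below the weight distribution is fixed, and critical values are exact conditional quantiles.

\begin{theorem}\label{boot}
Suppose that $H_0$ and Assumption~\ref{a2} hold and that $\E w_{t,m}^4<\infty$. Then
\begin{align*}
(a)\quad&\sup_{c\in\R^M}\E\sup_x\big|{\Pr}^*(c^\top W^*\le x)-\Pr(c^\top\xi\le x)\big|\to0,\\
(b)\quad&\sup_{c\in\R^M}\E\sup_x\big|{\Pr}^*(c^\top W^\dagger\le x)-\Pr(c^\top W\le x)\big|\to0 .
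\end{align*}
\end{theorem}

Part $(b)$ covers every deterministic choice of lag weights, including lag windows. For the unweighted portmanteau statistic and the maximum we obtain the following levels.

\begin{corollary}\label{csize}
Let the conditions of Theorem~\ref{boot} hold, let $0<\alpha<1/2$, and let $z_{1-\alpha}$ be the standard normal $1-\alpha$ quantile.

\noindent$(a)$ The rejection probability of the corrected test tends to $\alpha$.

\noindent$(b)$ If $M/T\to y$, the uncorrected test rejects with probability
\[
\Pr\{\mathcal N(0,1+\rho\,r(y))>z_{1-\alpha}\}+o(1).
\]
In general, its rejection probability tends to $\alpha$ if and only if $\rho\min(M,T-M)/T\to0$.

\noindent$(c)$ Under the conditions of Corollary~\ref{cmax}, with $\E|w_{t,m}|^p<\infty$, the test that compares $\max_mW_m$ with the conditional $1-\alpha$ quantile of $\max_mW_m^*$ has rejection probability tending to $\alpha$.
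\end{corollary}

For example, $r(1/2)=4\log2-2$. With binary data and $M=\lfloor T/2\rfloor$, the uncorrected $5\%$ test has limiting size about $10.8\%$. The correct level returns as $M/T\to1$, because $P_{T,M}$ is then dominated by the largest lags, which are uncorrelated with one another.

\begin{remark}[Consistency]
With fixed bounded kernels, $\E^*(W_m^*)^2\le C$ for every data set. The critical value in Corollary~\ref{csize}$(c)$ is then at most $(CM/\alpha)^{1/2}=o(T)$. If $M\to\infty$, this test is therefore consistent whenever $V_{T,m}\xrightarrow{\rm p}V_m>0$ at some lag $m$, which need not be known. Theorem~2.1 of \citet{LXZ} gives conditions for this convergence.
\end{remark}

\section{Conclusion}\label{s5}

We have described the null distribution of AutoHSIC for all $M$ with $T-M\to\infty$, under second moments of the centred kernels. The dependence between lags is governed by a known matrix and one scalar, and estimating that scalar repairs the wild bootstrap.

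Three questions are left open. First, we do not claim that the rates are optimal. The exponent $1/14$ comes from smoothing, as does the same exponent in \citet{Huang}. Second, our kernels are deterministic, so bandwidths chosen from the data are not covered. Third, we have not treated residuals from fitted models, for which the estimation effect would have to be controlled uniformly over the lags.

\appendix
\section*{Supplementary Material}

Section~\ref{prelim} collects moment and counting bounds. Section~\ref{psmooth} proves Theorem~\ref{smooth}, from which the remaining results are derived.

\section{Proofs}

We work under $H_0$ and divide $W$, $W^*$ and $\xi$ by $\sigma$ without changing notation. Up to the end of Section~\ref{psmooth}, we use only that $A$ and $B$ are symmetric, have unit $L^2$ norm and are degenerate, meaning that $\E A(x,X)=\E B(x,X)=0$. Constants $C$ depend only on the moment orders and on the weight distribution. Put
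\[
N=T-M,\qquad\beta_m=\binom{n_m}{2}^{-1/2}\le\frac2{n_m},\qquad\varepsilon=J^{4/p}\mu_p^2\mu_{p/2}N^{-1/2}.
\]
Note that $1\le\mu_{p/2}\le\mu_p$. A telescoping sum and the Cauchy--Schwarz inequality give
\begin{equation}\label{beta}
\sum_{m=1}^M\beta_m^2=\frac{2M}{(N-1)(T-1)}\le\frac3N,\qquad\sum_{m=1}^M|c_m|\beta_m\le 2|c|N^{-1/2}.
\end{equation}
We often use $\|\max_{j\le J}|Y_j|\|_q\le J^{1/q}\max_j\|Y_j\|_q$.

\subsection{Preliminary Lemmas}\label{prelim}

\begin{proof}[Proof of Lemma~\ref{gamma}]
We have $\Gamma_{ms}\le2\min(\beta_m,\beta_s)$, and $\Gamma_{ms}=0$ unless $\min(m,s)<T/2$. Hence $\Gamma_{ms}\le8/T$.

Extend the definition of $\Gamma$ to $1\le m,s\le T-2$. The extended matrix is similar to the matrix with entries $\beta_m^2(n_m-s)_+$. We let the latter act on polynomials, a device familiar from Markov chains \citep{DKS}. Counting the $(j+2)$-subsets of $\{1,\ldots,n_m\}$ by their second largest element gives
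\[
\beta_m^2\sum_s(n_m-s)_+\binom{s-1}{j}=\beta_m^2\binom{n_m}{j+2}=\frac{2}{(j+1)(j+2)}\binom{T-m-2}{j}.
\]
The action is therefore triangular with respect to degree, with eigenvalues $2(-1)^j/\{(j+1)(j+2)\}$ for $0\le j\le T-3$. These lie in $[-1/3,1]$, and so do the eigenvalues of every principal submatrix of the symmetric extended matrix.
\end{proof}

Each row of $\Gamma$ has norm at most $8\sqrt M/T$. If $\Sigma'=I_M+\rho'\Gamma$ with $\rho'\in[0,1]$, then $\Sigma^{1/2}-\Sigma'^{1/2}=(\rho-\rho')\Gamma(\Sigma^{1/2}+\Sigma'^{1/2})^{-1}$. Thus
\begin{equation}\label{root}
|(\Sigma^{1/2}-\Sigma'^{1/2})c|_\infty\le8|\rho-\rho'|\,|c|\sqrt M/T .
\end{equation}

For martingale differences $D_i$ and $q\ge2$, the inequalities of \citet{Burk} and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum_iD_i\Big\|_q^2\le C\sum_i\|D_i\|_q^2 .
\end{equation}

\begin{lemma}\label{mom}
Let $\zeta_1,\ldots,\zeta_n$ and a $\sigma$-field $\mathcal G$ be independent, and let $\E_t$ denote integration over $\zeta_t$. Let $Y=\sum_iY_i$ be a finite sum, where $Y_i$ depends only on $\mathcal G$ and $(\zeta_t)_{t\in D_i}$, with $|D_i|\le8$. Suppose that $\E_tY_i=0$ for all $t$ in a set $F_i\subset D_i$. Then, for $q\ge2$,
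\[
\|Y-\E(Y\mid\mathcal G)\|_q^2\le C\sum_{U\ne\emptyset}\Big(\sum_{i:\,F_i\subset U\subset D_i}\|Y_i\|_q\Big)^2 .
\]
\end{lemma}

\begin{proof}
The Hoeffding projection $\prod_{t\in U}(1-\E_t)\prod_{t\notin U}\E_t$ has norm at most $2^{|U|}$ on $L^q$, and it annihilates $Y_i$ unless $F_i\subset U\subset D_i$. Let $Y^U$ be the projection of $Y$. It suffices to show that $\|\sum_{|U|=s}Y^U\|_q^2\le C\sum_{|U|=s}\|Y^U\|_q^2$ for $1\le s\le8$. Group the terms by the largest element of $U$. The groups are martingale differences, so \eqref{burk} applies. Within a group, add the variable with that index to $\mathcal G$ and group by the next largest element. After $s$ steps the claim follows.
\end{proof}

A \emph{link} of lag $m\le M$ is a set $e=\{e^-,e^+\}\subset\{1,\ldots,T\}$ with $e^+-e^-=m$. A \emph{cell} of lag $m$ is an unordered pair $I=\{e,f\}$ of disjoint links of lag $m$. Its vertex set is $[I]=e\cup f$, and we put
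\[
H_I=A(X_{e^+},X_{f^+})B(X_{e^-},X_{f^-}),\qquad\gamma_I(c)=c_m\beta_m .
\]
Then $\|H_I\|_q=\mu_q$, and $\E_tH_I=0$ for $t\in[I]$, where $\E_t$ integrates over $X_t$. For weights $\omega=(\omega_e)$, write $\omega_I=\omega_e\omega_f$ and define the vectors $S$ and $S^\omega$ by
\[
c^\top S=\sum_I\gamma_I(c)H_I,\qquad c^\top S^\omega=\sum_I\gamma_I(c)\omega_IH_I .
\]
The bootstrap weights are indexed by links through $w_e=w_{e^+,m}$. We denote independent standard normal weights by $g=(g_e)$. Let $\nu_t=\max\{N,\min(t,T+1-t)\}$.

\begin{lemma}\label{count}
$(a)$ At most six cells have three given indices among their vertices, and at most two cells have a given vertex set.

\noindent$(b)$ Two distinct cells with the same vertex set have different lags $m\ne s$, and $\E H_IH_{I'}=\rho$. For given $m\ne s$ there are $(T-m-s)_+$ such pairs.

\noindent$(c)$ If $|c|\le1$, then $\sum_I\gamma_I(c)^2\le1$ and $\sum_{I:\,t\in[I]}\gamma_I(c)^2\le8/\nu_t$.
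\end{lemma}

\begin{proof}
A vertex set has the form $\{t,t+m,t+s,t+m+s\}$ with positive $m\ne s$. It determines $t$ and $\{m,s\}$, and the lag of the cell is $m$ or $s$. Any vertex equals $x+y-z$ for a suitable ordering $x,y,z$ of the other three. This proves $(a)$ and the count in $(b)$. For the two cells, $H_IH_{I'}$ equals
\[
A(X_{t+m+s},X_{t+m})B(X_{t+m},X_t)\cdot A(X_{t+m+s},X_{t+s})B(X_{t+s},X_t).
\]
Integrating over $X_{t+m}$ and $X_{t+s}$ leaves $K(X_{t+m+s},X_t)^2$, whose mean is $\rho$. For $(c)$, there are at most $\beta_m^{-2}$ cells of lag $m$. At most $2n_m$ of them have $t$ as a vertex, and none does unless $n_m\ge\nu_t$.
\end{proof}

Lemmas~\ref{mom} and \ref{count} show that, for coefficients $(\kappa_I)$ independent of the data,
\begin{equation}\label{lin}
\Big\|\sum_I\kappa_IH_I\Big\|_q^2\le C\mu_q^2\sum_I\|\kappa_I\|_q^2,\qquad q\ge2 .
\end{equation}
Call a random vector in $\R^J$ \emph{$t$-local} if each coordinate is such a sum over cells with $t\in[I]$, where $\|\kappa_I\|_p\le C|\gamma_I(c)|$ for some $|c|\le1$ that may depend on the coordinate. Suppose that $Y_t$ and $Y_t'$ are $t$-local for each $t$. H\"older's inequality, \eqref{lin} and Lemma~\ref{count}$(c)$ give
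\begin{equation}\label{third}
\sum_t\E\big(|Y_t|_\infty^2|Y_t'|_\infty\big)\le C(J^{1/p}\mu_p)^2J^{2/p}\mu_{p/2}\sum_t\nu_t^{-3/2}\le C\varepsilon .
\end{equation}

The next lemma identifies the leading terms. Its second part allows truncation under second moments.

\begin{lemma}\label{lead}
Let $|c|\le1$ and $p\ge4$. Then

\noindent$(a)$ $\|c^\top(W-S)\|_{p/2}\le C\mu_pN^{-1/2}$ and $\|c^\top(W^*-S^w)\|_{p/2}\le C\mu_pN^{-1/2}$;

\noindent$(b)$ $\E|c^\top W|\le C$ and $\E|c^\top W^*|\le\E\{\sum_mc_m^2\E^*(W_m^*)^2\}^{1/2}\le C$.
\end{lemma}

\begin{proof}
For a two-element set $\bu=\{i,j\}$ write $A_\bu=A(X_i,X_j)$, and similarly $B_\bu$. On arrays indexed by such sets, $\mathcal U$-centring is the orthogonal projection that annihilates the arrays $(x_i+x_j)$. We may therefore replace $k,l$ by $A,B$. At lag $m$, with $n=n_m$ and $\bv\subset\{1,\ldots,n\}$, let $(a_\bv)$ and $(b_\bv)$ be the $\mathcal U$-centred versions of $(A_{\bv+m})$ and $(B_\bv)$. Since $\sum a_\bv b_\bv=\sum a_\bv B_\bv$,
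\[
W_m=\beta_m\frac{n-1}{n-3}\sum_\bv a_\bv b_\bv=\beta_m\sum_{\bu,\bv\subset\{1,\ldots,n\}}\theta_{|\bu\cap\bv|}A_{\bu+m}B_\bv,
\]
where $\theta_2=1$, $\theta_1=-1/(n-2)$ and $\theta_0=2/\{(n-2)(n-3)\}$. Consequently
\[
c^\top W=\sum_{\bu,\bv\subset\{1,\ldots,T\}}\Theta(\bu,\bv)A_\bu B_\bv=Z_0+Z_1+Z_2,
\]
where $Z_i$ collects the terms with $|\bu\cap\bv|=i$. Here $\Theta=\Theta_0+\Theta_1+\Theta_2$, the part $\Theta_j$ comes from $\theta_j$, and
\[
|\Theta_j(\bu,\bv)|\le C\sum_m|c_m|n_m^{j-3}\,\mathbf 1\big\{\bu-m,\bv\subset\{1,\ldots,n_m\},\ |(\bu-m)\cap\bv|=j\big\}.
\]

(i) Disjoint pairs. The contribution of $\Theta_2$ to $Z_0$ is $c^\top S$. At most four lags contribute to any value of $\Theta_1$, and lag $m$ contributes to at most $n_m^3$ values. So $\sum\Theta_1^2\le C\sum c_m^2/n_m\le C/N$. By the triangle inequality and \eqref{beta}, $(\sum\Theta_0^2)^{1/2}\le C\sum|c_m|/n_m\le CN^{-1/2}$. Lemma~\ref{mom} gives $\|Z_0-c^\top S\|_q\le C\mu_qN^{-1/2}$ for $q\ge2$. In particular $\|Z_0\|_2\le C$.

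(ii) Overlapping pairs. Only lags $m<T/2$ contribute. Let $\bu=\{t,x\}$ and $\bv=\{t,y\}$, write $\Theta_{txy}$ for the coefficient, and set $c_z=0$ for $z\notin\{1,\ldots,M\}$. Since $\sum|c_m|\le\sqrt T$,
\[
|\Theta_{txy}|\le C\big\{T^{-1}|c_{x-t}|\mathbf 1(x-t=t-y)+T^{-2}(|c_{x-t}|+|c_{t-y}|+|c_{x-y}|)+T^{-5/2}\big\}.
\]
It follows that
\[
\sum_{t,x}|\Theta_{txx}|\le\frac C{\sqrt T},\qquad\sum_{x\ne y}\Big(\sum_t|\Theta_{txy}|\Big)^2\le\frac CT,\qquad\max_t\sum_{x\ne y}\Theta_{txy}^2\le\frac C{T^2}.
\]
We have $\|A_\bu B_\bv\|_{p/2}\le\mu_p$ and $\E|A_\bu B_\bv|\le1$. The first bound thus gives $\|Z_2\|_{p/2}\le C\mu_pT^{-1/2}$ and $\E|Z_2|\le C$. The second bound and Lemma~\ref{mom}, with $F=\{x,y\}$ and $D=\{t,x,y\}$, give $\|Z_1\|_{p/2}\le C\mu_pT^{-1/2}$.

Let $\bar A(x)=\{\E A^2(x,X)\}^{1/2}$ and define $\bar B$ likewise, so that $\E\bar A(X)\bar B(X)\le1$. Given $X_t$, the terms of $Z_1$ with common index $t$ and different sets $\{x,y\}$ are orthogonal. The third bound gives $\E|Z_1|\le CT^{-1}\sum_t\E\bar A(X_t)\bar B(X_t)\le C$. This proves both statements about $W$.

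(iii) The bootstrap statistic. By Lemma~\ref{mom}, the row and grand means in the $\mathcal U$-centring of $A$ have $L^q$ norm at most $C\|A\|_qn^{-1/2}$, and similarly for $B$. Hence
\[
\Big\|\frac{n-1}{n-3}a_\bv b_\bv-A_{\bv+m}B_\bv\Big\|_{p/2}\le C\mu_pn^{-1/2}.
\]
The sum $S_m^w$ omits the at most $n$ sets $\bv$ that meet $\bv+m$, and for these $\|A_{\bv+m}B_\bv\|_{p/2}\le\mu_p$. Lemma~\ref{mom}, applied to the weights with $\mathcal G$ generated by the data, gives $\|c^\top(W^*-S^w)\|_{p/2}^2\le C\mu_p^2\sum c_m^2/n_m$. This proves $(a)$.

The $W_m^*$ are conditionally independent and centred, and $\E^*(W_m^*)^2\le9\beta_m^2\sum_\bv a_\bv^2b_\bv^2$. If $m\ge T/2$, then $a_\bv$ and $b_\bv$ are independent, so this bound has expectation at most $C$. For $m<T/2$, let $\alpha_m=\max_\bv(|a_\bv-A_{\bv+m}|+|b_\bv-B_\bv|)$. Summing the second moments of the row and grand means gives $\E\alpha_m^2\le C$. Since $\sum b_\bv^2\le\sum B_\bv^2$,
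\[
\E^*(W_m^*)^2\le\frac C{T^2}\sum_\bv A_{\bv+m}^2B_\bv^2+C\alpha_m^2\mathcal R,\qquad\mathcal R=\frac1{T^2}\sum_{\bu\subset\{1,\ldots,T\}}(A_\bu^2+B_\bu^2).
\]
We use subadditivity of the square root. By the Cauchy--Schwarz inequality, $\E(\mathcal R\sum c_m^2\alpha_m^2)^{1/2}\le C$. If $\bv$ and $\bv+m$ are disjoint, then $\E A_{\bv+m}^2B_\bv^2=1$. By conditioning on $X_t$, the remaining terms contribute at most
\[
\frac CT\sum_t\E\Big\{\sum_mc_m^2A_{\{t,t+m\}}^2B_{\{t-m,t\}}^2\Big\}^{1/2}\le\frac CT\sum_t\E\bar A(X_t)\bar B(X_t)\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{smooth}}\label{psmooth}

We may assume that $\mu_p<\infty$. The proof uses three lemmas, the first of which is a concentration bound.

\begin{lemma}\label{conc}
Let $|c|,|c'|\le C$, and write $\gamma_I=\gamma_I(c)$ and $\gamma_I'=\gamma_I(c')$. Let
\[
\Delta=\sum_{I,I':\,[I]\cap[I']\ne\emptyset}\gamma_I\gamma_{I'}'\kappa_{II'}H_IH_{I'},
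\]
where $\kappa_{II'}$ is a function of $(g_e)_{e\in I\cup I'}$ with $\|\kappa_{II'}\|_{p/2}\le C$. Suppose that either

\noindent{\rm(i)} $\kappa_{II'}=0$ whenever $[I]\cap[I']$ equals a link of both $I$ and $I'$, or

\noindent{\rm(ii)} $|c'|_\infty\le CN^{-1/2}$.

\noindent Then $\|\Delta-\E\Delta\|_{p/2}\le C\mu_p^2N^{-1/2}$.
\end{lemma}

\begin{proof}
Write $I\approx I'$ if the cells share at least three vertices. We first show that
\begin{equation}\label{near}
\sum_{I\approx I'}|\gamma_I\gamma_{I'}'|\le C,\qquad\max_t\sum_{I\approx I',\ t\in[I]\cup[I']}|\gamma_I\gamma_{I'}'|\le\frac CN .
\end{equation}
Use $|\gamma_I\gamma_{I'}'|\le\gamma_I^2+\gamma_{I'}'^2$. Each cell has at most $C$ partners by Lemma~\ref{count}$(a)$, which gives the first bound. In the second sum, $t=x+y-z$ for some $x,y,z\in[I]$, not necessarily distinct. If $I$ has lag $m$ and left endpoints $u,v$, this reads $t=au+(1-a)v+bm$, with $(a,b)$ in a fixed finite set. Each such equation has at most $n_m$ solutions $(u,v)$. So the terms $\gamma_I^2$ sum to at most $C\sum c_m^2/n_m\le C/N$. The same holds for $\gamma_{I'}'^2$.

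Only pairs with $[I]=[I']$ contribute to $\E(\Delta\mid g)$, and $|\E H_IH_{I'}|\le1$. Apply Lemma~\ref{mom} to the variables $g_e$. By \eqref{near}, each inner sum in that lemma is at most $C/N$, and the inner sums add up to at most $C$. Hence $\|\E(\Delta\mid g)-\E\Delta\|_{p/2}^2\le C/N$.

Next apply Lemma~\ref{mom} to the data. Since $\|H_IH_{I'}\|_{p/2}\le\mu_p^2$,
\[
\|\Delta-\E(\Delta\mid g)\|_{p/2}^2\le C\mu_p^4\sum_{U\ne\emptyset}s_U^2 .
\]
Here $s_U$ is the sum of $|\gamma_I\gamma_{I'}'|$ over the intersecting pairs with $\kappa_{II'}\ne0$ and $[I]\triangle[I']\subset U\subset[I]\cup[I']$. We split $s_U=s_{U,1}+s_{U,2}+s_{U,3}$ according to three cases.

Case 1: $I\approx I'$. By \eqref{near}, $\max_{U\neq\emptyset}s_{U,1}\le C/N$ and $\sum_Us_{U,1}\le C$. So $\sum_{U\ne\emptyset}s_{U,1}^2\le C/N$.

Case 2: $I\not\approx I'$, and $U$ contains at least three vertices of each cell. Each $U$ arises from at most $C$ pairs, and each pair gives at most four sets $U$. By Lemma~\ref{count}$(c)$,
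\[
\sum_Us_{U,2}^2\le C\sum_{[I]\cap[I']\ne\emptyset}\gamma_I^2\gamma_{I'}'^2\le C/N .
\]

Case 3: the cells share exactly two vertices and $U=[I]\triangle[I']$. This is the only remaining case. Define symmetric matrices indexed by two-element sets as follows. Let $\mathsf L(\bu,\bv)=|\gamma_{\{\bu,\bv\}}|$ if $\{\bu,\bv\}$ is a cell, and zero otherwise. Let $\mathsf O(\bu,\bv)$ be the sum of $|\gamma_I|$ over the cells $I\ne\{\bu,\bv\}$ with $[I]=\bu\cup\bv$. Define $\mathsf L'$ and $\mathsf O'$ from $c'$. All four matrices have Frobenius norm at most $C$.

An index belongs to at most two links of lag $m$. So at most four cells of lag $m$ have both points of $\bu$ as vertices without having $\bu$ as a link. The operator norm of a symmetric matrix is at most its largest absolute row sum, and \eqref{beta} gives
\[
\|\mathsf O\|_{\rm op}+\|\mathsf O'\|_{\rm op}\le CN^{-1/2},\qquad\|\mathsf L'\|_{\rm op}\le2|c'|_\infty .
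\]
We have $s_{U,3}\le\sum_{\bu\cup\bv=U}\mathsf D(\bu,\bv)$, where $\mathsf D=(\mathsf L+\mathsf O)(\mathsf L'+\mathsf O')$ and the term $\mathsf L\mathsf L'$ is omitted under (i). Under either condition, every product in $\mathsf D$ has a factor of operator norm at most $CN^{-1/2}$. Therefore $\sum_Us_{U,3}^2\le C\|\mathsf D\|_{\rm F}^2\le C/N$.
\end{proof}

\begin{lemma}\label{interp}
For $h\in\mathcal T_J$, $\ |\E h(\Pi S)-\E h(\Pi\Sigma^{1/2}S^g)|\le C\varepsilon$.
\end{lemma}

\begin{proof}
(i) The path. For $0\le\vartheta\le\pi/2$ put
\[
\omega_e=\cos\vartheta+g_e\sin\vartheta,\qquad\Sigma_\vartheta=I_M+\rho\cos^4\!\vartheta\,\Gamma,\qquad Q=\Pi\Sigma^{1/2}\Sigma_\vartheta^{-1/2}S^\omega .
\]
Then $Q$ runs from $\Pi S$ to $\Pi\Sigma^{1/2}S^g$. Let $c_j^\top$ be the $j$th row of $\Pi\Sigma^{1/2}\Sigma_\vartheta^{-1/2}$, and let a dot denote differentiation in $\vartheta$. We have $\dot c_j=2\rho\cos^3\!\vartheta\sin\vartheta\,\Gamma\Sigma_\vartheta^{-1}c_j$. Lemma~\ref{gamma} gives
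\begin{equation}\label{cdot}
|c_j|+|\dot c_j|\le C,\qquad|\dot c_j|_\infty\le CT^{-1/2}.
\end{equation}
There are $\binom{n_m}2-(T-2m)_+$ cells of lag $m$, and $\E\omega_I^2=1$. Two cells as in Lemma~\ref{count}$(b)$ have no link in common, so $\E\omega_I\omega_{I'}=\cos^4\vartheta$. Terms with different vertex sets are orthogonal. Hence $S^\omega$ has covariance matrix $\Sigma_\vartheta-(1+\rho\cos^4\vartheta)\operatorname{diag}(\Gamma)$. Since $c_i^\top\Sigma_\vartheta c_j$ does not depend on $\vartheta$,
\begin{equation}\label{var}
\Big|\frac{\rm d}{{\rm d}\vartheta}\E Q_iQ_j\Big|\le\frac CT .
\end{equation}

(ii) The derivative. Define
\begin{align*}
R_{j,e}&=\sum_{f:\,I=\{e,f\}\text{ is a cell}}\gamma_I(c_j)\omega_fH_I,\qquad D_{j,t}=Q_j-\E_tQ_j=\sum_{e\ni t}\omega_eR_{j,e},\\
Y_{j,t}&=-\sin\vartheta\sum_{e:\,e^-=t}R_{j,e}+\sum_{I:\,\min[I]=t}\gamma_I(\dot c_j)\omega_IH_I .
\end{align*}
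Then $\dot Q_j=\cos\vartheta\sum_eg_eR_{j,e}+\sum_tY_{j,t}$. The variable $R_{j,e}$ does not involve $g_e$, and $\partial Q_i/\partial g_e=\sin\vartheta\,R_{i,e}$. Gaussian integration by parts gives
\[
\E\{\partial_jh(Q)g_eR_{j,e}\}=\sin\vartheta\sum_i\E\{\partial_{ij}h(Q)R_{i,e}R_{j,e}\}.
\]
The vectors $D_t=(D_{j,t})_j$ and $Y_t=(Y_{j,t})_j$ are $t$-local. Also $\E_tY_t=0$, and $Q-D_t$ does not involve $X_t$. Thus $\E\{\partial_jh(Q-D_t)Y_{j,t}\}=0$. Taylor's formula and \eqref{third} give
\[
\sum_{j,t}\E\{\partial_jh(Q)Y_{j,t}\}=\sum_{i,j,t}\E\{\partial_{ij}h(Q)D_{i,t}Y_{j,t}\}+O(\varepsilon).
\]
The total coefficient of $\partial_{ij}h(Q)$ in the derivative of $\E h(Q)$ is therefore
\[
\sin\vartheta\cos\vartheta\sum_eR_{i,e}R_{j,e}+\sum_tD_{i,t}Y_{j,t}=-\sin^2\!\vartheta\sum_eg_eR_{i,e}R_{j,e}+\Delta_{ij},
\]
where
\begin{equation}\label{Delta}
\Delta_{ij}=-\sin\vartheta\sum_{e\ne e',\ e'^-\in e}\omega_eR_{i,e}R_{j,e'}+\sum_{I,I':\,\min[I']\in[I]}\gamma_I(c_i)\gamma_{I'}(\dot c_j)\omega_I\omega_{I'}H_IH_{I'} .
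\end{equation}

A second integration by parts shows that the terms $-\sin^2\!\vartheta\,g_eR_{i,e}R_{j,e}$ contribute
\[
-\sin^3\!\vartheta\sum_{i,j,j'}\E\Big\{\partial_{ijj'}h(Q)\sum_eR_{i,e}R_{j,e}R_{j',e}\Big\}.
\]
By H\"older's inequality this is at most $\E\max_j\sum_e|R_{j,e}|^3$ in absolute value. For $e$ of lag $m$, \eqref{lin} gives $\|R_{j,e}\|_q\le C\mu_q|c_{j,m}|n_m^{-1/2}$. Hence
\[
\Big\|\sum_e|R_{j,e}|^3\Big\|_{p/4}\le\sum_e\|R_{j,e}\|_p^2\|R_{j,e}\|_{p/2}\le C\mu_p^2\mu_{p/2}N^{-1/2},
\]
and the contribution is $O(\varepsilon)$. We have shown that
\begin{equation}\label{der}
\frac{\rm d}{{\rm d}\vartheta}\E h(Q)=\sum_{i,j}\E\{\partial_{ij}h(Q)\Delta_{ij}\}+O(\varepsilon).
\end{equation}

(iii) Bounding $\Delta_{ij}$. The error in \eqref{der} involves only third derivatives of $h$. The same calculation is therefore exact for $h(x)=x_ix_j$, and \eqref{var} gives $|\E(\Delta_{ij}+\Delta_{ji})|\le C/T$.

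The first sum in \eqref{Delta} runs over cells $I\ni e$ and $I'\ni e'$, where $e$ and $e'$ are distinct and intersect. If $[I]\cap[I']$ were a link of both cells, that link would contain $e\cap e'$ and so would equal both $e$ and $e'$. This is impossible, so the sum satisfies condition (i) of Lemma~\ref{conc}. The second sum satisfies condition (ii), by \eqref{cdot}. Thus
\[
\E\max_{i,j}|\Delta_{ij}-\E\Delta_{ij}|\le C(J^2)^{2/p}\mu_p^2N^{-1/2}\le C\varepsilon .
\]
Since the Hessian of $h$ is symmetric, \eqref{der} is $O(\varepsilon)$. Integrating over $\vartheta$ completes the proof.
\end{proof}

The last lemma treats the weighted statistic. Its finite-rank reduction, Lindeberg step and final Gaussian identity have counterparts for i.i.d.\ samples in \citet{CH}.

\begin{lemma}\label{wild}
If $\E|w_e|^p<\infty$, then $\E\sup_{h\in\mathcal T_J}|\E^*h(\Pi S^w)-\E h(\Pi\xi)|\le C\varepsilon$.
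\end{lemma}

\begin{proof}
(i) Gaussian weights. For $t=1,\ldots,T$ in turn, replace $w_e$ by $g_e$ for all links with $e^-=t$. No cell contains two such links. At step $t$ the statistic is therefore the sum of a vector free of these weights and a $t$-local vector that is linear in them. Given all other variables, the linear part has the same mean and covariance before and after the replacement. By Taylor's formula, the total change in $\E^*h$ is bounded by a random variable that does not depend on $h$. Its mean is at most $C\varepsilon$, by \eqref{third}. So we may take $w=g$.

(ii) Finite rank. We can realise $\xi_m$ as $2^{-1/2}$ times the double Wiener--It\^o integral of $A(x,x')B(y,y')$, using independent Gaussian noises on $L^2(P\otimes P)$ for different $m$. If $\xi'$ is built from $A',B'$ with the same noises, the It\^o isometry gives
\begin{equation}\label{ito}
\|c^\top(\xi-\xi')\|_2\le|c|\,(\|A-A'\|_2+\|B-B'\|_2).
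\end{equation}
Average $A$ and $B$ over the squares of a suitable increasing sequence of finite partitions, and renormalise. The resulting kernels are symmetric, degenerate and of finite rank, and they converge to $A$ and $B$ in $L^p$. For fixed $T$, both sides of the claimed inequality are continuous under this approximation. So we may assume that the rank is finite.

The spectral theorem then gives $H_{\{e,f\}}=\Phi_e^\top\Lambda\Phi_f$. Here $\Lambda$ is diagonal with $\|\Lambda\|_{\rm F}=1$, and $\Phi_e=\Phi(X_{e^+},X_{e^-})$ satisfies $\E\Phi_e\Phi_e^\top={\rm Id}$.

(iii) Gaussian features. Let $G_e$ be independent standard normal vectors. Put
\[
y_e=\cos\vartheta\,g_e\Phi_e+\sin\vartheta\,G_e,\qquad\widetilde S_m(\vartheta)=\beta_m\sum_{\{e,f\}}y_e^\top\Lambda y_f,
\]
where the sum is over cells of lag $m$. Then $\widetilde S(0)=S^g$. Given the data, the $y_e$ are independent centred Gaussian vectors, and $\widetilde S$ is affine in each of them. Gaussian integration by parts gives
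\begin{equation}\label{der2}
\frac{\rm d}{{\rm d}\vartheta}\E^*h(\Pi\widetilde S)=\sin\vartheta\cos\vartheta\sum_{i,j}\E^*\Big\{\partial_{ij}h(\Pi\widetilde S)\sum_m\Pi_{im}\Pi_{jm}\Xi_m\Big\},
\end{equation}
where
\[
\Xi_m=\beta_m^2\sum_{f,f'}\Psi_{ff'},\qquad\Psi_{ff'}=\sum_{e:\,e\cap(f\cup f')=\emptyset}y_f^\top\Lambda({\rm Id}-\Phi_e\Phi_e^\top)\Lambda y_{f'},
\]
and all links have lag $m$.

For disjoint $e$ and $f$ we have $|\Lambda\Phi_e|^2=\E(H_{\{e,f\}}^2\mid X_{e^+},X_{e^-})$, so $\|\Phi_e^\top\Lambda y_f\|_p\le C\mu_p$. Each summand of $\Psi_{ff'}$ is, up to sign, the variable $(\Phi_e^\top\Lambda y_f)(\Phi_e^\top\Lambda y_{f'})$ centred conditionally on $(y_f,y_{f'})$. Its $L^{p/2}$ norm is thus at most $C\mu_p^2$. Split the links by the parity of $\lfloor e^-/m\rfloor$. Within each class the links are disjoint, so the summands are conditionally independent. By \eqref{burk}, $\|\Psi_{ff'}\|_{p/2}\le C\mu_p^2n_m^{1/2}$.

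For the terms with $f=f'$ use the triangle inequality. For $f\ne f'$, $\Psi_{ff'}$ vanishes when integrated over $(g_f,G_f)$ or over $(g_{f'},G_{f'})$, so Lemma~\ref{mom} applies with $\mathcal G$ generated by the data. Both parts have norm at most $C\mu_p^2n_m^{3/2}$, whence $\|\Xi_m\|_{p/2}\le C\mu_p^2N^{-1/2}$. Since $\sum_m|\Pi_{im}\Pi_{jm}|\le1$, the supremum over $h$ of the absolute value of \eqref{der2} has mean at most $C\varepsilon$.

(iv) The endpoint. With $n=n_m$ and $\bar G=n^{-1/2}\sum_eG_e$, summed over links of lag $m$, we may take
\[
\xi_m=\frac{\bar G^\top\Lambda\bar G-\tr\Lambda}{\sqrt2}=\frac{\sqrt2}n\sum_{e^-<f^-}G_e^\top\Lambda G_f+\frac1{\sqrt2\,n}\sum_e(G_e^\top\Lambda G_e-\tr\Lambda).
\]
At most $n$ of the pairs $\{e,f\}$ are not cells, and $|\beta_m-\sqrt2/n|\le Cn^{-2}$. By orthogonality, $\|\widetilde S_m(\pi/2)-\xi_m\|_2\le Cn^{-1/2}$. These differences are independent and centred, and all $L^q$ norms are equivalent on Gaussian polynomials of degree two. Thus $\E|\Pi\{\widetilde S(\pi/2)-\xi\}|_\infty\le CJ^{1/p}N^{-1/2}\le C\varepsilon$.
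\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{smooth}]
By Lemma~\ref{lead}$(a)$, $\E|\Pi(W-S)|_\infty\le C\varepsilon$. Now apply Lemma~\ref{interp}. Then apply Lemma~\ref{wild} with $w=g$ and the matrix $\Pi\Sigma^{1/2}/\sqrt2$, whose rows have norm at most one, after rescaling $h$.
\end{proof}

Lemmas~\ref{lead}$(a)$ and \ref{wild} give in the same way
\begin{equation}\label{bsmooth}
\E\sup_{h\in\mathcal T_J}|\E^*h(\Pi W^*)-\E h(\Pi\xi)|\le C\varepsilon .
\end{equation}

\subsection{Proof of Theorem~\ref{main} and Its Corollaries}

We use Theorem~8 of \citet{CW} in the following form. A non-zero polynomial $Z$ of degree at most two in Gaussian variables satisfies $\Pr(|Z|\le\eta\|Z\|_2)\le C\eta^{1/2}$ for all $\eta>0$, with $C$ absolute. The bound passes to $L^2$ limits. So if $|v|\ge1/2$, the variable $v^\top\xi$ lies in any given interval of length $\eta$ with probability at most $C\eta^{1/2}$.

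Let $Y$ be any real random variable and put $\mathcal D=\sup_{h\in\mathcal T_1}|\E h(Y)-\E h(v^\top\xi)|$. Smoothing an indicator function at scale $\eta$ gives
\begin{equation}\label{kol}
\sup_x|\Pr(Y\le x)-\Pr(v^\top\xi\le x)|\le\min\Big\{1,\ C\inf_{0<\eta\le1}(\eta^{-3}\mathcal D+\eta^{1/2})\Big\}\le C\mathcal D^{1/7}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
We may take $|c|=1$, so that $v=\Sigma^{1/2}c$ has $|v|\ge1/2$. Theorem~\ref{smooth} with $J=1$ and $p=4$, together with \eqref{kol}, proves $(b)$. It also proves $(a)$ under Assumption~\ref{a2}$(b)$.

Under Assumption~\ref{a2}$(a)$, centre $A\mathbf 1(|A|\le N^{1/20})$ in both arguments and normalise it in $L^2$. Call the result $A'$, define $B'$ likewise, and mark the corresponding quantities with a prime. Uniform integrability gives
\begin{equation}\label{trunc}
\eta_T:=\|A-A'\|_2+\|B-B'\|_2\to0,\qquad(\mu_4')^4=O(N^{2/5})=o(N).
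\end{equation}
The statistic $W$ is bilinear in $(A,B)$, so Lemma~\ref{lead}$(b)$ gives $\E|c^\top(W-W')|\le C\eta_T$. Also $|\rho-\rho'|\le2\eta_T$, so \eqref{root} and \eqref{ito} give $\E|c^\top(\Sigma^{1/2}\xi-\Sigma'^{1/2}\xi')|\le C\eta_T$. Applying Theorem~\ref{smooth} to $A',B'$ shows that $\mathcal D\to0$ for $Y=c^\top W$, uniformly in $c$. The claim follows from \eqref{kol}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{csum}]
Suppose that $|c|=1$ and $|c|_\infty\to0$. Then $|\Sigma^{1/2}c|_\infty\to0$, by \eqref{root} with $\rho'=0$. Since $\E\xi_1^4\le15$, Lyapunov's theorem and Theorem~\ref{main} give
\begin{equation}\label{clt}
c^\top\xi\xrightarrow{\rm d}\mathcal N(0,1),\qquad\frac{c^\top W}{(1+\rho\,c^\top\Gamma c)^{1/2}}\xrightarrow{\rm d}\mathcal N(0,1).
\end{equation}

$(a)$ By \eqref{root}, $\|c^\top(\Sigma^{1/2}-I_M)\xi\|_2\le8\rho M/T$ for every unit vector $c$. Sufficiency follows from \eqref{kol} and Theorem~\ref{main}. Conversely, suppose that $\rho M/T$ is bounded away from zero along a subsequence. Let $c$ be the unit vector that is constant on the first $M'=\min(M,\lfloor T/4\rfloor)$ coordinates and zero elsewhere. On those coordinates $\Gamma_{ms}\ge1/T$. So $\rho\,c^\top\Gamma c\ge\rho M'/T$ is bounded away from zero, and the approximation fails by \eqref{clt}.

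$(b)$ We have $P_{T,M}/\sigma=\beta^\top W/\sqrt2$, where $\beta=(\beta_1,\ldots,\beta_M)^\top$. Take $c=\beta/|\beta|$. By \eqref{beta}, $|c|_\infty^2=(T-1)/(NM)\le1/N+1/M\to0$. In view of \eqref{beta} and \eqref{clt}, it remains to show that
\[
c^\top\Gamma c=|\beta|^{-2}\sum_{m,s\le M}\beta_m^2\beta_s^2(T-m-s)_+\to r(y).
\]
For $0<y<1$ this is convergence of Riemann sums. For $y=0$, use $c^\top\Gamma c\le8M/T$. For $y=1$, note that the non-zero terms have $\min(m,s)<T/2$, and that $\beta_m^2\sum_s(n_m-s)_+\le1$. The double sum is therefore at most $32M/T^2$, and $c^\top\Gamma c\le16N/T\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cmax}]
By \eqref{root} and \eqref{burk}, $\E|(\Sigma^{1/2}-I_M)\xi|_\infty\le CM^{1/p}T^{-1/2}$. So Theorem~\ref{smooth} with $\Pi=I_M$ gives $|\E h(W)-\E h(\xi)|\le C\varepsilon$ for $h\in\mathcal T_M$. By assumption, $\varepsilon\log^2(2M)\to0$.

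Fix $\eta>0$ and let $b=\eta^{-1}\log(2M)$. Let $\chi$ be a smooth decreasing function that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. As in \citet{CCK}, put
\[
h_x(u)=\chi\Big\{(\eta b)^{-1}\log\sum_me^{b(u_m-x_m)}\Big\}.
\]
With inequalities read coordinatewise, $\mathbf 1(u\le x)\le h_x(u)\le\mathbf 1(u\le x+2\eta)$. Direct differentiation shows that $h_x/\{C_\eta\log^2(2M)\}\in\mathcal T_M$. Uniformly in $x$, therefore,
\[
\Pr(\xi\le x-2\eta)-o(1)\le\Pr(W\le x)\le\Pr(\xi\le x+2\eta)+o(1).
\]

The $\chi_1^2$ law has a log-convex density and hence a decreasing hazard rate. So $\Pr(G^2>u+s)\ge\Pr(G^2>u)\Pr(G^2>s)$ for standard normal $G$, real $u$ and $s>0$. Conditioning on all but the first term of $\xi_m$ gives $\Pr(\xi_m>u+2\eta)\ge q_\eta\Pr(\xi_m>u)$, where $q_\eta=\Pr(\lambda_1G^2>2\eta\sigma)$. Conditioning next on the first $m$ with $\xi_m>x_m$ gives
\[
\Pr(\xi\le x+2\eta)-\Pr(\xi\le x)\le1-q_\eta
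\]
for all $x$ and $M$. The right side tends to zero as $\eta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cks}]
We have $n_mV_{T,m}/\sigma=\{n_m/(n_m-1)\}^{1/2}W_m$. Lemma~\ref{lead}$(a)$ with $M=m$ gives $\E|W_m-S_m|\le C\mu_4n_m^{-1/2}$, and $\sum_mm^{-1}n_m^{-1/2}\to0$. So we may replace $W_m$ by $S_m$, uniformly in $u$. By \eqref{lin}, the increment of the resulting process between $u$ and $u'$ has fourth moment at most
\[
C\mu_4^4\Big\{\sum_mm^{-2}(\sin mu-\sin mu')^2\Big\}^2\le C\mu_4^4|u-u'|^2 .
\]
The process vanishes at zero, so it is tight in $C[0,\pi]$ by Kolmogorov's criterion. Again by \eqref{lin}, the lags beyond $L$ contribute $O(L^{-1/2})$ in $L^2$ at each $u$. The finite-dimensional distributions therefore converge, by Theorem~\ref{main} with $M=L$ fixed and then $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{boot} and Corollary~\ref{csize}}

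\begin{proof}[\bf Proof of Theorem~\ref{boot}]
$(a)$ Under Assumption~\ref{a2}$(b)$, \eqref{bsmooth} with $J=1$ and $p=4$ gives
\begin{equation}\label{bone}
\sup_{|v|\le2}\E\sup_{h\in\mathcal T_1}|\E^*h(v^\top W^*)-\E h(v^\top\xi)|\to0 .
\end{equation}
Under Assumption~\ref{a2}$(a)$, apply \eqref{bsmooth} to the kernels in \eqref{trunc}. Bilinearity, Lemma~\ref{lead}$(b)$ and \eqref{ito} then give \eqref{bone} again. Now apply \eqref{kol} conditionally on the data.

$(b)$ We first show that $\widehat\rho-\rho\xrightarrow{\rm p}0$. For a kernel $f$, let $\mathsf M_f$ be the $T\times T$ matrix with zero diagonal and entries $f(X_i,X_j)/T$. The estimator is scale invariant, so we may take $\mathbf a,\mathbf b$ to be the $\mathcal U$-centred versions of $\mathsf M_A,\mathsf M_B$. The bound on row and grand means in the proof of Lemma~\ref{lead} gives $\E\|\mathbf a-\mathsf M_A\|_{\rm F}^2\le C/T$. Also $\E\|\mathsf M_A-\mathsf M_{A'}\|_{\rm F}^2\le\eta_T^2$, and the same bounds hold for $B$. Since the Frobenius norm is submultiplicative, it suffices to prove, when $\mu_4^4=o(T)$, that
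\[
\|\mathsf M_A\|_{\rm F}^2\xrightarrow{\rm p}1,\qquad\|\mathsf M_B\|_{\rm F}^2\xrightarrow{\rm p}1,\qquad\|\mathsf M_A\mathsf M_B\|_{\rm F}^2-\rho\xrightarrow{\rm p}0 .
\]
As $|K(x,y)|\le\bar A(x)\bar B(y)$, each $f\in\{A,B,K\}$ has $\|f\|_4\le\mu_4$. So $\|\mathsf M_f\|_{\rm F}^2$ has mean $(1-1/T)\|f\|_2^2$ and variance at most $C\mu_4^4/T$. For $i\ne j$, conditioning on $(X_i,X_j)$ gives $\|T(\mathsf M_A\mathsf M_B)_{ij}-K(X_i,X_j)\|_2^2\le C\mu_4^2/T$. On the diagonal, $\|T(\mathsf M_A\mathsf M_B)_{ii}\|_2\le\mu_4$. Thus $\E\|\mathsf M_A\mathsf M_B-\mathsf M_K\|_{\rm F}^2\le C\mu_4^2/T$, and the three limits follow.

By \eqref{root} and conditional independence, for $|c|=1$,
\[
\E^*|c^\top(\widehat\Sigma^{1/2}-\Sigma^{1/2})W^*|\le8|\widehat\rho-\rho|\Big\{\frac1M\sum_m\E^*(W_m^*)^2\Big\}^{1/2}.
\]
The right side does not depend on $c$, and it is $o_p(1)$ by Lemma~\ref{lead}$(b)$. Combine this with \eqref{bone} and \eqref{kol} for $v=\Sigma^{1/2}c$. The Kolmogorov distance between the conditional law of $c^\top W^\dagger$ and the law of $c^\top\Sigma^{1/2}\xi$ then tends to zero in probability, uniformly in $c$. Being bounded, it also tends to zero in mean. Theorem~\ref{main} completes the proof.
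\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{csize}]
Suppose that a bootstrap distribution function is uniformly within $o_p(1)$ of a deterministic continuous distribution function $F_T$. For every small $\eta>0$, its $1-\alpha$ quantile then lies between the $1-\alpha-\eta$ and $1-\alpha+\eta$ quantiles of $F_T$, with probability tending to one. If the distribution function of the statistic is also uniformly within $o(1)$ of $F_T$, the rejection probability tends to $\alpha$. With Theorems~\ref{main} and \ref{boot}$(b)$, this proves $(a)$.

For $(b)$ with $y=0$, use the same argument with Corollary~\ref{csum}$(a)$ and Theorem~\ref{boot}$(a)$. For $y>0$, take $c=\beta/|\beta|$. Theorem~\ref{boot}$(a)$ and \eqref{clt} show that the conditional $1-\alpha$ quantile of $c^\top W^*$ tends to $z_{1-\alpha}$ in probability. Corollary~\ref{csum}$(b)$ gives the stated formula. The equivalence follows by passing to subsequences along which $\rho$ and $M/T$ converge, since $r(y)>0$ exactly when $0<y<1$.

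For $(c)$, repeat the proof of Corollary~\ref{cmax} with \eqref{bsmooth} in place of Theorem~\ref{smooth}. Both $\max_mW_m$ and $\max_mW_m^*$ are then approximated by $\max_m\xi_m$, whose law is continuous.
\end{proof}

\end{document}
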